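# Convergence from Every Starting Point of High-Order Quadrature Newton Schemes for Convex Monotone Hammerstein Equations under a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for high-order variants of Newton's method in Banach spaces usually require a good starting point. We remove this requirement for Hammerstein equations $s+G\varphi(s)=g$ in which $G$ satisfies the complete maximum principle and $\varphi$ is convex and nondecreasing. Every variant built on a quadrature rule with positive weights and nodes in $[0,1]$, exact for linear functions, converges from every point of the space. The same holds for its frozen-derivative extensions, whose orders on smooth problems are $5,7,9,\dots$. No damping and no Lipschitz or Hölder condition on the derivative are used, and the global rate does not depend on the dimension. We also determine exactly which of these rules never increase the error in the supremum norm. Examples show that neither convexity nor the Hammerstein structure can be dropped.

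***Keywords*:** iterative schemes, Banach space, global convergence, Hammerstein equation, maximum principle

**MSC:** 65J15, 47H30, 65H10, 49M15

## 1. Introduction

Consider an operator $\mathcal Q$ on a Banach space $\mathcal X$ and the equation

$$\mathcal Q(s)=0. \tag{1}$$

Many schemes for (1) have a higher order than Newton's method, but the sets of starting points for which they are known to converge are small. Under norm bounds on $\mathcal Q'$ alone, even Newton's method has a finite optimal convergence radius [10]. This paper shows that, for a standard class of equations, the convergence domain of a large family of high-order schemes is the whole space.

Our starting point is the work of Sharma, Parhi and Sunanda [1]. Improving on Argyros and George [2], they obtained a convergence ball, under a Hölder condition on $\mathcal Q'$, for the fifth-order scheme

$$\begin{aligned}
t_k&=s_k-\mathcal Q'(s_k)^{-1}\mathcal Q(s_k),\\
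u_k&=s_k-2[\mathcal Q'(s_k)+\mathcal Q'(t_k)]^{-1}\mathcal Q(s_k),\\
s_{k+1}&=u_k-[\mathcal Q'(s_k)+\mathcal Q'(t_k)]^{-1}[3\mathcal Q'(s_k)-\mathcal Q'(t_k)]\,\mathcal Q'(s_k)^{-1}\mathcal Q(u_k).
\end{aligned}\tag{2}$$

Their motivating problem has a Green's function as its kernel and $s^{5/4}$ as its nonlinearity, and the radius they report for it is $0.005851$. Their estimates use neither the maximum principle for the kernel nor the convexity of the power. We build on these two properties.

The second line of (2) is the trapezoidal step of Weerakoon and Fernando [3]. More generally, let $\mu$ be any probability measure on $[0,1]$ with mean $1/2$, and let $n\ge0$. We study

$$\begin{aligned}
t_k&=s_k-\mathcal Q'(s_k)^{-1}\mathcal Q(s_k),\\
u_{k,0}&=s_k-\Big[\int_0^1\mathcal Q'(s_k+\theta(t_k-s_k))\,d\mu(\theta)\Big]^{-1}\mathcal Q(s_k),\\
u_{k,i}&=u_{k,i-1}-\mathcal Q'(t_k)^{-1}\mathcal Q(u_{k,i-1})\quad(1\le i\le n),\qquad s_{k+1}=u_{k,n}.
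\end{aligned}\tag{3}$$

For $n=0$ these are the third-order quadrature methods of Frontini and Sormani [4] with positive weights. They include the trapezoidal, midpoint, Simpson and Radau variants [3, 5–7]. The corrector with $\mathcal Q'(t_k)$ is due to Cordero, Hueso, Martínez and Torregrosa [8]; see [9] for a local analysis. With the trapezoidal rule and $n=1$, scheme (3) has order five and uses the same four evaluations as (2), at the cost of one more factorization.

We apply (3) to

$$\mathcal Q(s)=s+G\varphi(s)-g, \tag{4}$$

where $G$ satisfies the complete maximum principle and $\varphi$ acts pointwise and is convex and nondecreasing. Theorem 1 proves convergence for every $\mu$, every $n$ and every $s_0$. Theorem 2 characterizes the measures $\mu$ for which the quadrature step never increases the error.

The closest earlier result is the Newton–Baluev theorem: Newton's method converges globally for convex systems whose Jacobians have nonnegative inverses [11, Section 13.3]. See [12] for ordered spaces. Monotone convergence of Newton-like methods from one-sided starting points is treated in [13], and scalar results for the methods of Euler and Halley are given in [14]. We know of no earlier theorem giving convergence of (3) from arbitrary starting points for such systems.

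The Newton–Baluev proof does not carry over, because the iterates of (3) can cross the solution. In the generality of that theorem, the trapezoidal method can even cycle (Example 3). Our proof applies the maximum principle to linear combinations of errors, in the spirit of Weinberger's invariant sets [16]. Its main ingredient is an inequality that compares the current step with each earlier step (Lemma 2).

Section 2 contains the convergence analysis. Section 3 gives applications and counterexamples, including one in which (2) itself diverges. Section 4 concludes.

## 2. Global convergence analysis

We begin with some real parameters and functions. Write $z_\pm=\max(\pm z,0)$, and put

$$F(\kappa)=\mu([0,\kappa]),\qquad T(\kappa)=\mu([\kappa,1]),\qquad \bar\theta=\max\operatorname{supp}\mu\in[\tfrac12,1].$$

Since $\mu$ has mean $1/2$, we have $\kappa T(\kappa)\le\frac12\le\kappa+T(\kappa)$. Hence

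$$\kappa+T(\kappa)\ge\frac12,\qquad F(\kappa)\ge\frac{2\kappa-1}{2\kappa}\qquad(0<\kappa\le1). \tag{5}$$

Define

$$\lambda=\min\Big\{\frac23,\ \inf_{0\le\tau\le1}(\tau+T(\tau))\Big\},\qquad \sigma=\frac{1-\lambda}{\lambda}\in[\tfrac12,1]. \tag{6}$$

Let $\psi:\mathbb R\to\mathbb R$ be convex and nondecreasing with $\psi(0)=0$, and let $\psi'$ be its right derivative. For $e,w\in\mathbb R$ and $p\ge0$ set

$$\begin{gathered}
m=\int_0^1\psi'(e+\theta(p-e))\,d\mu(\theta),\\
P(e,p)=\psi(e)+\psi'(e)(p-e),\qquad W(e,p,w)=\psi(e)+m(w-e).
\end{gathered}\tag{7}$$

Later $e,p,w$ will be the errors of $s_k,t_k,u_{k,0}$ at one point.

On a compact interval $I$ containing $0$ and all arguments in use, we have $\psi'(z)=\int_I\mathbf 1_{\{z\ge\zeta\}}\,d\nu(\zeta)$, where $\nu\ge0$ has mass $\psi'(\max I)$. The quantities (7) are linear in $\psi$. Linear inequalities between them therefore need only be checked for the *hinges* $\psi(z)=\max(z,\zeta)-\zeta_+$, for which the bound on $\psi'$ is $1$. With $d=|p-e|$, and $\kappa=|\zeta-e|/d$ in the last two rows, a hinge gives the following values.

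| Case | Position of $\zeta$ | $P$ | $W$ |
|---|---|---|---|
| O | $\zeta>\max(e,p)$ | $0$ | $0$ |
| A | $\zeta\le\min(e,p)$ | $p-\zeta_+$ | $w-\zeta_+$ |
| B | $p<\zeta\le e$ | $-(1-\kappa)d$ | $\kappa d-F(\kappa)(e-w)$ |
| C | $e<\zeta\le p$ | $-\zeta_-$ | $-\zeta_-+T(\kappa)(w-e)$ |

**Lemma 1** Let $\alpha>0$, $\beta\ge\sigma\alpha$, $e\in[-\alpha,\beta]$, $p\ge0$ and $\psi'(\max(e,p))\le M$.

(i) If $w\le p$, then $-W\le2M(\beta-w)_+$.

(ii) If $p\ge e$, then $W\le M(\alpha+w)_+$.

**Proof.** (i) Take a hinge and put $\omega=(\beta-w)_+$. If $e\ge0$ or $\zeta\ge0$, then $\psi(e)\ge0$, so $-W\le m(e-w)\le\omega$. If $\zeta\le e<0$, then $-W=-w\le\omega$.

If $e<\zeta<0$, we are in Case C with $\zeta=e+\kappa(p-e)$. Since $p\ge w\ge\beta-\omega$ and $\lambda\le\kappa+T(\kappa)\le2$,

$$-W\le-e-(\kappa+T(\kappa))(w-e)\le-e-\lambda(\beta-e)+2\omega.$$

Finally, $-e-\lambda(\beta-e)\le(1-\lambda)\alpha-\lambda\beta\le0$.

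(ii) Here $\psi'(e)\le m\le M$ and $-\alpha-e\le0$. By convexity,

$$W\le\psi(e)+\psi'(e)(-\alpha-e)+m(\alpha+w)\le\psi(-\alpha)+M(\alpha+w)_+,$$

and $\psi(-\alpha)\le0$. ∎

The next lemma compares two steps taken with the same nonlinearity. The factor $r$ will discount the earlier one.

**Lemma 2** Let $\alpha>0$, $e\in[-\alpha,\sigma\alpha]$, $p\ge0$ and $\psi'(\max(e,p))\le M$. Let $E\in[0,\sigma\alpha]$, $e'\in[-\alpha,E]$, $p'\ge E$ and $0<r\le1$. Put $W'=rW(e'/r,p'/r,E/r)$. Then, for every $w$,

$$P(e,p)+W(e,p,w)\le W'+M(p+w-E+\alpha)_+. \tag{8}$$

In particular, taking $r=1$ and $e'=p'=E$,

$$P(e,p)+W(e,p,w)\le\psi(E)+M(p+w-E+\alpha)_+. \tag{9}$$

**Proof.** The function $W$ is affine in $w$ with slope in $[0,M]$. It therefore suffices to prove $P+W\le W'$ when $w=E-\alpha-p$. We may take $\psi$ to be a hinge at $\zeta$ and, by scaling, $\alpha=1$.

Now $W'$ is the value of $W(e',p',E)$ for the hinge at $\zeta'=r\zeta$. Since $E\ge e'$, lowering $p'$ to $E$ does not increase $W'$. When $\zeta\ge0$, neither does raising $\zeta'$ to $\zeta$. So we assume that $p'=E$, and that either $\zeta'=\zeta\ge0$ or $\zeta\le\zeta'<0$. With $\ell=E-e'\le1+E$, the table gives

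$$W'=\begin{cases}0,&\zeta'>E,\\ E-\zeta'_+,&\zeta'\le e',\\ -\zeta'_-+\ell\,T(\kappa'),&e'<\zeta'\le E.\end{cases} \tag{10}$$

In the last line $\kappa'=(\zeta'-e')/\ell$, and

$$\ell>E-\zeta',\qquad 1-\kappa'\ge\frac{E-\zeta'}{1+E}. \tag{11}$$

If $\zeta'<0$ in that line, (5) gives $W'\ge\zeta'+\ell(\frac12-\kappa')=(E+e')/2\ge-(1-E)/2$. Thus in all cases

$$W'\ge-\eta,\qquad\text{where }\eta=\min(\zeta'_-,1-E)\le\zeta_-. \tag{12}$$

*Cases O and A.* In Case O, $P+W=0=\eta$. In Case A, $P+W\le p+w=-(1-E)$. Both follow from (12).

*Case C.* Put $\delta=w-e\le E-p$, so that $P+W=-2\zeta_-+T(\kappa)\delta$. If $\delta\le2\zeta_--\eta$, then (12) suffices.

Assume that $\delta>2\zeta_--\eta\ge0$. Then $\zeta'_+\le p<E$ and $\delta\le E-\zeta'_+$. This excludes the first line of (10) and settles the second. In the third line we have $\delta\le\ell$ and $2\zeta_-\ge\zeta'_-$, so it is enough to show that $\kappa\ge\kappa'$. By (11), this follows from

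$$\frac{p-\zeta}{d}\le\frac{E-\zeta'}{1+E}. \tag{13}$$

To prove (13), put $X=2p+\delta\in(0,2E]$. Then $d=X+1-E\le1+E$. Since $\eta\le1-E$, the ratio $(X+\eta)/(X+1-E)$ is nondecreasing in $X$. Hence

$$\frac{p+\zeta_-}{d}\le\frac{X+\eta}{2(X+1-E)}\le\frac{2E+\eta}{2(1+E)}\le\frac{E+\zeta'_-}{1+E}.$$

For $\zeta<0$ this is (13). For $\zeta\ge0$, subtract the inequality $\zeta/d\ge\zeta/(1+E)$.

*Case B.* Here $\zeta'=\zeta>0$, $W'\ge0$, $d\le\sigma\le1$ and $\kappa<1$. Write

$$F=F(\kappa),\qquad \xi=2\kappa-1,\qquad U=2p+1-E\ge0.$$

Then $P+W=\xi d-F(d+U)$, and we may assume that this is positive. So $\xi>0$. By (5), $F\ge\xi/(1+\xi)$, and therefore $U<\xi d$. Since $\zeta=p+(1-\kappa)d$,

$$E-\zeta=1-U+p-(1-\kappa)d\ge\kappa d-U>0. \tag{14}$$

We claim that

$$E-\zeta\ge(1-\kappa)(1+E). \tag{15}$$

If not, then $U>\xi(1+E)-(1-\xi)d$. Together with $U<\xi d$, this gives $\xi(1+E)<d$.

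We also have $1-\sigma\le U<\xi\sigma$, so $\sigma>1/(2\kappa)>1/2$. Hence $\lambda=1/(1+\sigma)<\min(2/3,\kappa)$, and $\lambda$ equals the infimum in (6). That infimum is at least $\min(\kappa,1-F)$, as one sees by treating $\tau>\kappa$ and $\tau\le\kappa$ separately. Consequently

$$F\ge1-\lambda=\frac{\sigma}{1+\sigma}\ge\frac d{1+d}.$$

Since $d^2-dE+E^2\le1$ for $d,E\in[0,1]$, we obtain

$$F(d+U)\ge\frac{d(d+1-E)}{1+d}\ge\frac{d^2}{1+E}>\xi d.$$

This contradicts $P+W>0$ and proves (15).

In the third line of (10), inequalities (11) and (15) give $\kappa'\le\kappa$, so $T(\kappa')\ge1-F$. The first line is excluded by (14). In both remaining lines, therefore, $W'\ge(1-F)(E-\zeta)$. By (14),

$$W'-(P+W)\ge(1-F)(\kappa d-U)+F(d+U)-\xi d.$$

The right side is affine in $U$. At $U=0$ it is at least $(\kappa-\xi)d\ge0$. At $U=\xi d$ it is at least $(F(1+\xi)-\xi)d\ge0$. Hence it is nonnegative on $[0,\xi d]$. ∎

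For the monotonicity of the error, the relevant condition on the rule is

$$F(\kappa)\ge\Big(1-\frac1{2\bar\theta}\Big)\kappa\qquad\text{for all }\kappa\in[0,1]. \tag{16}$$

**Lemma 3** Let $\alpha>0$, $|e|\le\alpha$, $p\ge0$ and $c=2-1/\bar\theta\in[0,1]$.

(i) If $p+w<-c\alpha$, then $P+W\le0$.

(ii) If (16) holds, $p+w\ge-c\alpha$ and $w<-\alpha$, then $W\le0$.

**Proof.** Take a hinge and $\alpha=1$. Cases O and A are immediate in both parts.

(i) In Case B, $e-w>(1+c)d\ge2\bar\theta d$. Also $F(\kappa)\ge(2\kappa-1)/(2\bar\theta)$, by (5) and because $F=1$ on $[\bar\theta,1]$. Hence $P+W=(2\kappa-1)d-F(\kappa)(e-w)\le0$.

In Case C we may assume that $\kappa\le\bar\theta$ and $w>e$. Then $e<0$ and

$$0<w-e<(1-c)|e|-p=\frac{|e|-\bar\theta(p+|e|)}{\bar\theta}\le\frac{-\zeta}{\bar\theta}\le2\zeta_-.$$

So $P+W\le0$.

(ii) Case C follows from $w<e$. In Case B we have $p>1/\bar\theta-1$, so

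$$d<e+1-1/\bar\theta\le(e+1)\big(1-1/(2\bar\theta)\big).$$

By (16), $\kappa d\le F(\kappa)(e+1)\le F(\kappa)(e-w)$. ∎

We now state the assumptions on (4). The space $\mathcal X$ carries the supremum norm. It is either $C(\Omega)$ with $\Omega$ compact, or the space of bounded measurable functions on a measurable space $\Omega$. Let $g\in\mathcal X$.

**(H1)** $G$ is a bounded linear operator on $\mathcal X$ with $\gamma=\|G\|>0$, and it satisfies the *complete maximum principle* (cf. [15]): if $f\in\mathcal X$, $c\ge0$ is a constant and $f\le0$ on $\{Gf>c\}$, then $Gf\le c$ everywhere.

**(H2)** Each $\varphi(x,\cdot)$ is convex and nondecreasing on $\mathbb R$, with right derivative $\varphi'(x,\cdot)$, and each $\varphi(\cdot,z)$ belongs to $\mathcal X$. If $\mathcal X=C(\Omega)$, then $\varphi$ and $\varphi'$ are jointly continuous.

We write $\varphi(s)$ for $\varphi(\cdot,s(\cdot))$ and set $\mathcal Q'(s)v=v+G(\varphi'(s)v)$. In $C(\Omega)$ this is the Fréchet derivative. In the measurable setting, which includes $\mathbb R^N$, the function $\varphi$ may have corners.

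By (H1), $G$ is positive, so $0\le G1\le\gamma$. We call $h=c+c'G1$, with constants $c,c'\ge0$, a *barrier of density* $c'$. Applying (H1) to $f-c'$ gives the comparison rule

$$f\le c'\ \text{ on }\{Gf>h\}\quad\Longrightarrow\quad Gf\le h. \tag{17}$$

The barrier $h_0=\gamma+G1$ has density $1$ and satisfies $\gamma\le h_0\le2\gamma$.

**Lemma 4** Assume (H1) and (H2). For $0\le a\in\mathcal X$, the operator $v\mapsto v+G(av)$ has an inverse of norm at most $2$. Moreover, (1) has a solution.

**Proof.** Suppose that $v+G(av)=y$. On $\{v-y>\|y\|\}$ we have $-av\le0$, so $v-y\le\|y\|$ by (H1). The same argument for $-v$ gives $\|v\|\le2\|y\|$. This bound holds with $\tau a$ in place of $a$ for all $\tau\in[0,1]$, and the method of continuity gives invertibility.

For existence, let $N=\|\varphi(g)\|$ and $R_0=\|g\|+\gamma N$. The function $\tilde\varphi(x,z)=\varphi(x,\min(z,R_0))$ is nondecreasing and $K$-Lipschitz in $z$ for some $K>0$. Put

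$$\Phi(s)=(I+KG)^{-1}\big(g+G(Ks-\tilde\varphi(s))\big).$$

If $|s-\tilde s|\le Dh_0$, then $v=\Phi(s)-\Phi(\tilde s)$ satisfies $v=G(y-Kv)$ with $|y|\le KDh_0$. Rule (17) gives $|v|\le\frac{2\gamma K}{1+2\gamma K}Dh_0$. Thus $\Phi$ is a contraction in an equivalent norm.

Its fixed point satisfies $s-g=-G\tilde\varphi(s)$. Since $-\tilde\varphi(s)\le N$ on $\{s>g\}$, rule (17) gives $s\le g+NG1\le R_0$. So $s$ solves (1). ∎

In particular, (3) is always well defined. Fix a solution $s^*$, and at each $x\in\Omega$ use (7) with

$$\psi(z)=\varphi(x,s^*(x)+z)-\varphi(x,s^*(x)).$$

For one iteration write $e=s_k-s^*$, $p=t_k-s^*$, $y_i=u_{k,i}-s^*$ and $w=y_0$. Since $\mathcal Q(s_k)=e+G\psi(e)$, scheme (3) becomes

$$p=-GP,\qquad y_i=-GY_i, \tag{18}$$

where $Y_0=W$ and $Y_i=\psi(y_{i-1})+\psi'(p)(y_i-y_{i-1})$ for $i\ge1$.

**Lemma 5** We have $p\ge0$ and $y_i\le p$ for all $i$. If $-h_1\le w\le h_2$ for barriers $h_1,h_2$, then $-h_1\le y_i\le h_2$ for all $i$.

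**Proof.** By convexity $P\le\psi(p)$, so $P\le0$ on $\{p<0\}$. Thus $p\ge0$ by (H1).

Since $\psi'$ is nondecreasing, $(m-\psi'(e))(p-e)\ge0$. Hence $W\ge P$ on $\{w>p\}$. For $i\ge1$, convexity gives $Y_i\ge\psi(p)+\psi'(p)(y_i-p)$, so $Y_i\ge P$ on $\{y_i>p\}$. As $y_i-p=G(P-Y_i)$, we conclude that $y_i\le p$ for all $i$.

Since $\max(y_{i-1},0)\le p$, we can write $\psi(y_{i-1})=a\,y_{i-1}$ pointwise, with $0\le a\le\psi'(p)$. Then

$$Y_i=\psi'(p)y_i-(\psi'(p)-a)y_{i-1}.$$

If $-h_1\le y_{i-1}\le h_2$, this is nonnegative on $\{y_i>h_2\}$ and nonpositive on $\{y_i<-h_1\}$. Rule (17) and induction finish the proof. ∎

**Theorem 1** Assume (H1) and (H2). Let $\mu$ be any probability measure on $[0,1]$ with mean $1/2$, and let $n\ge0$. Then the operator (4) has exactly one zero $s^*$, and scheme (3) converges to it from every $s_0\in\mathcal X$. More precisely, put

$$R=\|s_0-s^*\|,\qquad M_1=\|\varphi'(s^*+R)\|,\qquad B=4R(1+2\gamma M_1),$$

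and $M=\|\varphi'(s^*+B(1+\gamma M_1))\|$. Then

$$\|s_k-s^*\|\le B\rho^k\quad(k\ge0),\qquad\rho=1-\frac1{2+12\gamma M}. \tag{19}$$

**Proof.** We may assume that $R>0$. Put

$$A=\frac{B}{2\gamma}=\frac{2R}{\gamma}+4M_1R,\qquad \alpha_k=A\rho^kh_0,\qquad \delta_k=M(1-\rho)\alpha_k.$$

The barrier $\alpha_{k+1}=\rho\alpha_k$ has density $A\rho^{k+1}$. Since $\rho\ge1/2$,

$$3\delta_k\le\tfrac12A\rho^k\le A\rho^{k+1}. \tag{20}$$

Denote the quantities of iteration $j$ by $e_j,p_j,m_j,y_{j,i},Y_{j,i}$. We have $|e_0|\le R\le\sigma\alpha_0$. We prove by induction on $k$ that

$$-\alpha_{k+1}\le y_{k,i}\le\sigma\alpha_{k+1}\qquad(0\le i\le n). \tag{21}$$

Assume (21) for all earlier iterations. Then $-\alpha_j\le e_j\le\sigma\alpha_j$, and so $|e_j|\le B$, for $j\le k$. On $\{p_j>B\}$ we have $P(e_j,p_j)\ge\psi(e_j)\ge-M_1B$. Hence $p_j\le B+M_1B\,G1$ by (17). It follows that

$$\psi'(\max(e_j,p_j))\le M\qquad(j\le k).$$

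From now on $e,p,w,P,W$ refer to iteration $k$.

*Step 1: the upper bound.* On $\{w>\sigma\alpha_{k+1}\}$, Lemma 1(i) gives $-W\le2\sigma\delta_k$. By (17) and (20), $w\le\sigma\alpha_{k+1}$.

*Step 2: comparison with all earlier errors.* Form a list that starts with the constant $\rho^kR$ and continues with the functions

$$\rho^{k-j-1}y_{j,i}\qquad(0\le j<k,\ 0\le i\le n)$$

in the order in which they are computed. Every member is at most $\sigma\alpha_k$. We show, by induction along the list, that every member $v$ satisfies

$$v-(p+w)\le\alpha_{k+1}. \tag{22}$$

First let $v=\rho^kR$. Then $\alpha_{k+1}-v$ is a barrier of density $A\rho^{k+1}$, because $\rho A\gamma\ge R$. Where (22) fails, (9) gives

$$P+W\le M_1\rho^kR+\delta_k\le\big(\tfrac14+\tfrac16\big)A\rho^k\le A\rho^{k+1}.$$

Since $-(p+w)=G(P+W)$, rule (17) proves (22) for this $v$.

Next let $v=ry_{j,i}$ with $r=\rho^{k-j-1}$. By (18), the left side of (22) equals $G(P+W-rY_{j,i})$. In view of (17) and (20), it suffices to show that

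$$P+W-rY_{j,i}\le3\delta_k \tag{23}$$

at every point where (22) fails. At such a point the value $E$ of $v$ exceeds the values of all earlier members, since they satisfy (22). In particular $E>0$, and (9) gives

$$P+W\le\psi(E)+\delta_k. \tag{24}$$

By convexity, $r\psi(z)\ge\psi(rz)$ for all $z$. There are three possibilities.

(a) *$i\ge1$.* Then $y_{j,i-1}<y_{j,i}\le p_j$, so $Y_{j,i}\ge\psi(y_{j,i})$ by convexity. Thus $rY_{j,i}\ge\psi(E)$, and (24) gives (23).

(b) *$i=0$ and $re_j>E$.* The preceding member of the list is at least $\rho re_j$. Hence

$$re_j-E<(1-\rho)re_j\le2(1-\rho)\alpha_k.$$

Therefore $rY_{j,0}=r\psi(e_j)-m_j(re_j-E)\ge\psi(E)-2\delta_k$, and (24) gives (23).

(c) *$i=0$ and $re_j\le E$.* Apply Lemma 2 with $\alpha=\alpha_k/\rho=r\alpha_j$, $e'=re_j$ and $p'=rp_j$. Here $p'\ge E$ by Lemma 5, and $W'=rY_{j,0}$. Since (22) fails,

$$p+w-E+\alpha<(\rho^{-1}-\rho)\alpha_k\le3(1-\rho)\alpha_k.$$

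So (8) gives (23).

*Step 3: the lower bound.* The last member of the list is $e$ if $k\ge1$, and it is $R\ge e$ if $k=0$. Hence $p+w\ge e-\alpha_{k+1}$. On $\{w<-\alpha_{k+1}\}$ we therefore have $p>e$, and Lemma 1(ii) gives $W\le\delta_k$. By (17), $w\ge-\alpha_{k+1}$.

Steps 1 and 3 and Lemma 5 prove (21). Since $\alpha_k\le B\rho^k$, estimate (19) follows. Any solution is a fixed point of (3), so the solution is unique. ∎

Theorem 1 allows the error to grow for a while. The next result identifies the rules for which this never happens.

**Theorem 2** For a probability measure $\mu$ on $[0,1]$ with mean $1/2$, the following are equivalent.

(a) Condition (16) holds.

(b) For all problems satisfying (H1) and (H2), all $n$ and all $s_0$, we have $\|u_{k,i}-s^*\|\le\|s_k-s^*\|$ for all $k$ and $i$.

(c) For all such problems in $\mathbb R^2$ with $\varphi$ of class $C^\infty$, and all $s_0$, we have $\|u_{0,0}-s^*\|\le\|s_0-s^*\|$.

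**Proof.** Assume (a), and let $\alpha=\|e\|>0$. We use (H1) three times. Lemma 1(i) with $\beta=\alpha$ gives $w\le\alpha$. Lemma 3(i) gives $p+w\ge-(2-1/\bar\theta)\alpha$. Lemma 3(ii) then gives $w\ge-\alpha$. With Lemma 5 this proves (b), which contains (c).

Suppose now that (16) fails at $\kappa$. Then $0<\kappa<1$ and $\bar\theta>1/2$. Choose $a\in(1/\bar\theta-1,1)$ with $\kappa(1-a)>2F(\kappa)$, and put $\zeta=1-\kappa(1-a)\in(a,1)$. For $N>1$ and $\varepsilon>0$ let

$$G=\begin{pmatrix}1&0\\1&1\end{pmatrix},\quad \varphi_1(z)=\max(Nz,-a),\quad\varphi_2(z)=\varepsilon(z-\zeta)_+,\quad g=0.$$

Conditions (H1) and (H2) hold, and $s^*=0$. Take $s_0=(-1,1)$, and let subscripts denote coordinates.

In the first coordinate,

$$p_1=a,\qquad w_1+1=\frac{1+a}{1+m_1},\qquad m_1\ge N\,T\Big(\frac1{1+a}\Big).$$

Since $1/(1+a)<\bar\theta$, we have $w_1\to-1$ as $N\to\infty$.

In the second coordinate, $p_2=(a+\varepsilon\zeta)/(1+\varepsilon)$. With $\kappa_\varepsilon=(1-\zeta)/(1-p_2)$, Case B gives

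$$(1+\varepsilon F(\kappa_\varepsilon))(w_2+1)=w_1+1-\varepsilon\big[\kappa(1-a)-2F(\kappa_\varepsilon)\big].$$

As $\varepsilon\downarrow0$ we have $\kappa_\varepsilon\downarrow\kappa$. By the right continuity of $F$, the bracket is positive for small $\varepsilon$. Fix such an $\varepsilon$ and take $N$ large. Then $w_2<-1$, so the error increases.

We can choose $\varepsilon$ and $N$ so that neither corner corresponds to an atom of $\mu$. Mollify $\varphi_1$ and $\varphi_2$ with a narrow even kernel. This leaves $s^*$, $\mathcal Q(s_0)$ and $t_0$ unchanged, and it changes $m_1,m_2$ arbitrarily little. Hence (c) fails. ∎

Newton's method does not have property (b). In the first coordinate above, for any $N>a>0$, it turns the error $-1$ into $a$.

**Remark 1** The usual local orders apply once the iterates are near $s^*$. Put $\bar a(y)=\int_0^1\psi'(\tau y)\,d\tau$. By (18) and Lemma 4,

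$$\|p\|\le2\gamma\|\psi'(e)-\bar a(e)\|\,\|e\|,\qquad\|w\|\le2\gamma\|m-\bar a(e)\|\,\|e\|,$$

$$\|y_i\|\le2\gamma\|\psi'(p)-\bar a(y_{i-1})\|\,\|y_{i-1}\|.$$

If $\varphi'$ is locally $q$-Hölder in $z$, uniformly in $x$, the order is therefore at least $(1+q)(1+nq)$. If $\varphi''$ is locally Lipschitz in the same sense, then $m-\bar a(e)=O(\|e\|^2)$ because $\mu$ has mean $1/2$, and the order is at least $2n+3$.

## 3. Examples

Table 1 applies Theorem 2 to the usual rules. Theorem 1 covers all of them.

**Table 1.** Monotonicity of the error for standard rules

| Rule | Nodes | Weights | Error never increases |
|---|---|---|---|
| Trapezoidal [3] | $0,1$ | $1/2,1/2$ | Yes |
| Midpoint [4, 5] | $1/2$ | $1$ | Yes |
| Left Radau [7] | $0,2/3$ | $1/4,3/4$ | Yes |
| Right Radau [7] | $1/3,1$ | $3/4,1/4$ | No |
| Simpson [6] | $0,1/2,1$ | $1/6,2/3,1/6$ | No |
| Two-point Gauss | $1/2\pm\sqrt3/6$ | $1/2,1/2$ | No |

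**Example 1** The Dirichlet Green operator of $-\Delta$ on a bounded smooth domain $D$ satisfies (H1) in $C(\overline D)$. Indeed, if $f\le0$ on $\{Gf>c\}$, then $Gf$ is subharmonic there and equals $c$ on the boundary of that set, so the set is empty. Hence (3) converges from every continuous function for the Dirichlet problems

$$-\Delta s+s_+^{1+q}=f\quad(q>0),\qquad-\Delta s+\exp(s)=f,$$

in any dimension and for any continuous $f$.

Similarly, (H1) holds for the inverse of a nonsingular M-matrix with nonnegative row sums. Any nonsingular M-matrix $L$ takes this form after the unknowns are scaled by the entries of $L^{-1}\mathbf 1$. Thus (3) converges globally for every system $Ls+\varphi(s)=b$ with $\varphi$ diagonal, convex and nondecreasing.

**Example 2** Consider Example 4 of [1], with the power extended by zero to negative arguments:

$$\mathcal Q(s)=s-3G_1(s_+^{5/4}),\qquad s^*=0.$$

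Here $G_1$ is the Dirichlet Green operator on $[0,1]$. The nonlinearity has the opposite sign to that in (H2), but the theory still gives a large ball.

Put $\omega=2.8<\pi$ and $H(x)=19\cos(\omega(x-\frac12))$, so that $3.2<H\le19$. Scheme (3) is invariant under the substitution $s=-Hv$ and under left multiplication of $\mathcal Q$ by $-H^{-1}(I-\omega^2G_1)^{-1}$. These changes produce (4) with $g=0$ and

$$G=H^{-1}(I-\omega^2G_1)^{-1}G_1,\qquad\varphi(x,v)=\omega^2Hv+3(-Hv)_+^{5/4}.$$

The function $v=Gf$ solves $-(H^2v')'=Hf$ with zero boundary values, so (H1) holds. The function $\varphi$ is convex, and it is nondecreasing for $v\ge-1$ because $\frac{15}4\cdot19^{1/4}<\omega^2$. Continue it affinely below $-1$.

Suppose that $\mu$ satisfies (16) and $\|v_0\|\le1$. By Theorem 2 and Lemma 5, no value below $-1$ is ever used. Hence (3) converges to $0$ whenever $|s_0|\le H$, and in particular whenever $\|s_0\|\le3.2$. This includes the trapezoidal scheme with $n=1$. For comparison, [1] reports the radius $0.005851$ for (2), and $1.973081$ for its Newton substep.

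**Example 3** The Hammerstein structure cannot be replaced by the Newton–Baluev hypotheses. Let

$$f(a,b)=\max\{(a-10)/3,\ 5a-13,\ 10a-9b\},\qquad\mathcal Q(a,b)=(f(a,b),f(b,a)).$$

This operator is convex and vanishes at the origin, and its Jacobians are strictly diagonally dominant M-matrices. At $s_0=(2,3)$,

$$\mathcal Q(s_0)=(-\tfrac83,12),\quad\mathcal Q'(s_0)=\begin{pmatrix}1/3&0\\-9&10\end{pmatrix},\quad t_0=(10,9),\quad\mathcal Q'(t_0)=5I.$$

The trapezoidal method with $n=0$ gives $s_1=(3,2)$, and by symmetry $s_2=s_0$. The operator is affine near the origin and near all points used, so the cycle survives mollification. Newton's method converges globally for the mollified operator.

Convexity cannot be dropped either. For $\mathcal Q(s)=s+2\max(-1,\min(s,1))$ on $\mathbb R$, the same method alternates between $2$ and $-2$.

**Example 4** The choice of the last substep matters. The scalar operator $\mathcal Q(s)=s+s_+^{5/4}-256$ satisfies (H1) and (H2). If $s_k\le-103$, scheme (2) gives $t_k=256$, $\mathcal Q'(t_k)=6$ and

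$$u_k-256=\tfrac57(s_k-256),\qquad s_{k+1}-256=\tfrac{50}{49}(s_k-256).$$

Thus (2) diverges from every $s_0\le-103$. The trapezoidal scheme (3) with $n=1$ uses the same evaluations and converges from every real number.

**Example 5** The global phase can be slow. For $\mathcal Q(s)=s+Ms_+-1$ and $s_k<0$, the trapezoidal method with $n=0$ gives

$$1-s_{k+1}=\frac M{M+2}(1-s_k).$$

From $s_0=-1$, halving the error takes a number of steps of order $M$ as $M\to\infty$, whereas Newton's method terminates in two steps. So the linear growth of $(1-\rho)^{-1}$ with $\gamma M$ in (19) cannot be improved.

## 4. Conclusions

For Hammerstein equations with a complete maximum principle and a convex nondecreasing nonlinearity, every scheme in the family (3) converges from every starting point. No hypothesis on the modulus of continuity of $\mathcal Q'$ is needed for convergence; such hypotheses enter only in the local order. Condition (16) decides exactly which rules also keep the error from growing. The result does not extend to scheme (2), but it does cover a fifth-order scheme that uses the same evaluations.
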